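# How Large a Likelihood Ratio Can One Database Certify? Sharp Limits for Two Source Identification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forensic laboratory collects one background database and uses it in many cases. We ask when a value of evidence can agree with the true likelihood ratio and also control misleading evidence for the database actually collected, whatever the population. Suppose the database holds $n$ independent sources from the relevant population, each measured at least as often as any unknown-source sample. Allow the control to fail on a fraction $\delta\le 1/2$ of databases, and let $\varepsilon=\log(1/\delta)/n\to0$. We prove that asymptotic agreement on same-source evidence is possible if and only if the likelihood ratio is $o_P(\varepsilon^{-2})$ in the common-source problem, or $o_P(\varepsilon^{-1})$ in the specific-source problem. For the common-source problem with $\delta\to0$ we also find the exact constants: a fraction $\alpha$ of the likelihood ratio, capped at $\gamma\varepsilon^{-2}$, is attainable for all populations if and only if $\alpha+\gamma\le1$. A screened Bayes Factor attains these limits under a Hellinger condition on the posterior, and its error control holds for any model and prior. The main tool is a distribution-free confidence bound for pairwise comparisons whose leading slack term is $\varepsilon^2$ instead of $\varepsilon$.

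## 1. Introduction

Forensic scientists often report values of evidence far larger than the number of sources they have examined. A Bayesian can defend such a value as a consequence of a model and a prior. A classical statistician will ask how much of it the data support. Reconciling the two positions requires knowing which values can meet both standards.

Ommen and Saunders (2019) began this reconciliation for the common-source and specific-source problems. They wrote the Bayes Factor as a posterior mean of the likelihood ratio function, studied its convergence to the true likelihood ratio for fixed evidence, and proposed a credible interval. They also noted two difficulties. Databases are seldom large enough for the limit to be trusted, and the interval leaves the classical statistician dependent on another person's prior.

This article determines how far the reconciliation can go. For a fixed level of confidence in a database of $n$ sources, it extends to likelihood ratios of order below $n^2$ in the common-source problem and below $n$ in the specific-source problem. No method goes further, even one designed with knowledge of the true population.

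Section 2 describes the two problems. Section 3 defines the guarantee and reviews earlier work. Section 4 states the results, and Section 5 illustrates them. The proofs are in the appendices.

## 2. Non-Nested Model Selection

A *source* is a probability distribution $A$ on a measurement space, and repeated measurements of the source are independent draws from $A$. A *population* is a distribution $G$ over sources. The database consists of $n$ sources drawn independently from $G$. The vector of $N_w$ measurements on source $i$ is written $X_i$.

### 2.1 Common-Source Models

The casework consists of samples $x_b$ and $x_c$ of sizes $N_b,N_c\le N_w$. Under $M_1$ both come from one new source drawn from $G$. Under $M_2$ they come from two independent draws from $G$.

We write $f_1$ for their joint density under $M_1$, and $f_b,f_c$ for its marginals. The density under $M_2$ is then $f_2=f_bf_c$. The first $N_b$ measurements of $X_i$, written $X_i^b$, have density $f_b$. Likewise the first $N_c$, written $X_i^c$, have density $f_c$. The background data are $D=(X_1,\dots,X_n)$. For this problem set $r=2$.

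### 2.2 Specific-Source Models

Here $x_b$ is a control sample from a fixed source of interest, and it belongs to the background data $D=(X_1,\dots,X_n,x_b)$. The casework is a sample $x_c$ of size $N_c\le N_w$. Under $M_1$ it comes from the source of interest and has density $f_1$. Under $M_2$ it comes from a new draw from $G$ and has density $f_2=f_c$. For this problem set $r=1$.

### 2.3 Discussion

In each problem, $r$ is the number of new sources that $M_2$ draws from the population. We write $P_j$ and $E_j$ for probability and expectation under $M_j$.

If the evidence is fixed while $n$ grows, every likelihood ratio is eventually small compared with the database. We therefore allow the measurement space, the sample sizes, the population and the prior to depend on $n$, usually without showing this in the notation.

Whenever a likelihood ratio or Bayes Factor is discussed, the sources involved are assumed to have jointly measurable densities with respect to a $\sigma$-finite measure. The error guarantees do not require the true population to have this property.

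## 3. Methods

### 3.1 The Likelihood Ratio and the Bayes Factor

The true likelihood ratio is $\lambda=f_1/f_2$, evaluated at the casework. An expert has a model, indexed by a parameter $\theta$ of any dimension, and a posterior $\nu$ computed from all or part of $D$. For each subscript $j\in\{1,2,b,c\}$ that applies, put
$$m_j=\int f_{j,\theta}\,d\nu(\theta).$$
The Bayes Factor is $\beta=m_1/m_2$. A ratio with zero denominator is set to zero.

### 3.2 Certified Reports

A *report* is a nonnegative function $V$ of the background data and the casework. We call it **$\delta$-certified** if
$$P\big(E_2[V\mid D]\le1\big)\ge1-\delta \tag{1}$$
for every population and, in the specific-source problem, every source of interest.

Since $E_1[V/\lambda\mid D]\le E_2[V\mid D]$, Markov's inequality shows that on the event in (1), for all $k\ge1$,
$$P_2(V\ge k\mid D)\le 1/k,\qquad P_1(\lambda\le V/k\mid D)\le 1/k .$$
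The first inequality is the bound on misleading evidence of Royall (2000), for the stream of cases that use this database. The second makes $V/k$ a lower confidence bound for the true likelihood ratio in same-source cases. Neither involves the expert's model or prior.

Throughout,
$$L=\log(1/\delta),\qquad \varepsilon=L/n .$$

Condition (1) asks for an e-value (Vovk and Wang, 2021) conditionally on the database. Guarantees of this form go back to the tolerance limits of Wilks (1941); see also Vovk (2012). The specific-source problem can be handled by such one-sample methods.

The common-source problem is harder because the comparisons between database sources are dependent (Fogliato, Patil and Perona, 2023). Using disjoint pairs, or the U-statistic bound of Hoeffding (1963), reaches only values of order $\varepsilon^{-1}$. In forensic science, Vergeer et al. (2016) and Morrison and Poh (2018) have proposed limiting or shrinking reported values according to the amount of data.

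The closest result is that of Khazem (2026), in embedding-based verification. He shows that sources resembling many others, the "wolves" of Doddington et al. (1998), can restrict any threshold set from the database alone to false-accept rates of order $1/n$. He reaches order $1/n^2$ by also comparing the trial samples with the database, and we use that idea.

His guarantee at that order is an average over databases. Markov's inequality converts an average guarantee into (1), but only by multiplying every report by $\delta$. This destroys agreement with $\lambda$ and limits the range to order $\delta n^2$. The results below restore the agreement and identify $n^2/\log^2(1/\delta)$ as the correct scale.

## 4. Relationships between the LR, the BF and Certified Reports

### 4.1 A Confidence Bound for Pairs

**Theorem 1 (Screened Confidence Bound).** *Let $X_1,\dots,X_n$, $n\ge2$, be independent with an arbitrary law $P$. Let $v$ be a measurable function of two arguments with values in $[0,\tau]$, not necessarily symmetric. Fix $\sigma>0$ and $\eta,\delta\in(0,1)$. Define*
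$$\hat v=\frac1{n(n-1)}\sum_{i\ne j}v(X_i,X_j),$$
$$U=\Big\{x:\frac1n\sum_jv(x,X_j)\le\sigma\Big\},\qquad U'=\Big\{y:\frac1n\sum_jv(X_j,y)\le\sigma\Big\}.$$
*Then, with probability at least $1-\delta$,*
$$\iint_{U\times U'}v\,dP\,dP\ \le\ \frac{1}{(1-\eta)^{4}}\Big\{\hat v+\frac{\tau(L+3)^2}{n^2}\Big\}+\frac{25\,(n\sigma+\tau)L}{\eta^{5}\,n^2}. \tag{2}$$

The proof is in Appendix A.1.

Two examples explain the form of (2). Let $W$ be a set whose probability is just below $1-\delta^{1/n}\approx\varepsilon$, so that the sample misses it with probability above $\delta$.

* If $v=\tau\,1\{x\in W\}$, the unrestricted mean of $v$ is about $\tau\varepsilon$, although $\hat v=0$ when $W$ is missed. Some screening is therefore needed.
* If $v=\tau\,1\{x,y\in W\}$ and $W$ is missed, nothing is screened out and the left side of (2) is about $\tau\varepsilon^2$. So this term cannot have a coefficient below one.

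When $\varepsilon\to0$, $L\to\infty$ and $\sigma=o(\tau\varepsilon)$, Theorem 1 says that the second example is the worst case to first order.

### 4.2 The Screened Bayes Factor

Use $n_0$ of the database sources, together with $x_b$ in the specific-source problem, to compute $\nu$ and $\beta$. Call the other $n_1=n-n_0\ge2$ sources the *reference sources*. Choose a fraction $\alpha\in(0,1]$ and a cap $\tau\ge1$.

**Common-source problem.** Put
$$v=\min\Big\{\frac{\alpha\, m_1}{\max(m_2,\ m_bm_c)},\ \tau\Big\}.$$
Let $B$ be the right side of (2) for the $n_1$ reference sources and the function $(X,X')\mapsto v(X^b,X'^c)$, with
$$\sigma=\varepsilon^{-1/2},\qquad \omega=\frac{(n_1\sigma+\tau)L}{n_1^2},\qquad \eta=\min\{1/2,\ \omega^{1/6}\}.$$
The casework *passes* if the averages of $v(x_b,X_j^c)$ and of $v(X_j^b,x_c)$ over the reference sources are both at most $\sigma$. Report
$$V=\frac{v(x_b,x_c)\,1\{\text{the casework passes}\}}{\max(1,B)} .$$

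**Specific-source problem.** Put $v=\min\{\alpha\beta,\tau\}$, and let $\hat v$ be the average of $v(X_j^c)$ over the reference sources. No screening is needed. Report
$$V=\frac{v(x_c)}{\max(1,B)},\qquad B=\frac{\hat v+\tau L/(\eta n_1)}{1-\eta},\qquad \eta=\min\{1/2,\ (\tau L/n_1)^{1/2}\}.$$

We call $V$ the *screened Bayes Factor* in both problems.

**Theorem 2 (Certification).** *For any expert model and prior, correct or not, the screened Bayes Factor satisfies $V\le\beta$ and is $\delta$-certified.*

The proof is in Appendix A.2.

### 4.3 Asymptotic Results

In this subsection $\delta=\delta_n\le1/2$ and $\varepsilon\to0$. Convergence of random quantities is in probability under $M_1$, jointly over the background data and the casework.

Agreement with $\lambda$ requires the expert's posterior to be accurate. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let
$$h(\theta)=\begin{cases}H^2(f_{b,\theta},f_b)+H^2(f_{c,\theta},f_c),& r=2,\\ H^2(f_{c,\theta},f_c),& r=1.\end{cases}$$
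For a sequence of caps $\tau\ge1$, the condition we use is
$$\int\|f_{1,\theta}-f_1\|_1\,d\nu\to0,\qquad \tau\int h(\theta)^r\,d\nu\to0. \tag{H}$$
It involves no smoothness and no bound on $\lambda$. It holds trivially when $\nu$ is a point mass at the truth, and Section 5 verifies it for a standard prior.

**Theorem 3 (Bayes Factor Consistency for Large Likelihood Ratios).** *In either problem, (H) implies*
$$\min(\beta,\tau)/\min(\lambda,\tau)\to1 .$$

The next theorem gives the range in which reconciliation is possible.

**Theorem 4 (Reconciliation Threshold).** *In either problem, and for any sequence of populations and sources of interest, the following are equivalent.*

1. *There are $\delta$-certified reports $V$, possibly tailored to this sequence, with $V/\lambda\to1$.*
2. *$\varepsilon^r\lambda\to0$.*

*Moreover, suppose that $\alpha=1$, $n_0=o(n)$, $\tau\varepsilon^r\to0$ and (H) holds. Then the screened Bayes Factor satisfies $V/\min(\lambda,\tau)\to1$. If also $\lambda/\tau\to0$, then $V/\lambda\to1$ and $V/\beta\to1$.*

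Under these last conditions a single number is, to first order, both the Bayes Factor and the true likelihood ratio. It also carries a guarantee that would survive if the model were wrong. For fixed $\delta$, agreement with a likelihood ratio of size $\lambda$ takes $n\gg\sqrt\lambda$ sources in the common-source problem and $n\gg\lambda$ in the specific-source problem.

To report values of order $\varepsilon^{-2}$ itself, one must give up part of the moderate values. The rate of exchange can be found exactly.

**Theorem 5 (Exact Common-Source Trade-off).** *Consider the common-source problem with $\delta\to0$. Fix $\alpha\in(0,1]$ and $\gamma>0$, and put $\tau=\gamma\varepsilon^{-2}$.*

1. *If $\alpha+\gamma\le1$, $n_0=o(n)$ and (H) holds, then for any sequence of populations the screened Bayes Factor satisfies*
$$\frac{V}{\min\{\alpha\lambda,\ \gamma n^2/\log^2(1/\delta)\}}\to1 .$$
2. *If $\alpha+\gamma>1$, there is a sequence of populations for which no $\delta$-certified reports, even if tailored to it, satisfy $V\ge(1-o_P(1))\min(\alpha\lambda,\tau)$.*

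The proofs of Theorems 3–5 are in Appendices B and C.

### 4.4 Explicit Constants

The last term of (2) is too large to be useful for moderate databases. When $N_b=N_c$, a different argument gives small explicit constants for very strong evidence, at the price of discounting moderate evidence.

**Theorem 6 (Tolerance Bound for Pairs).** *Let $X_1,\dots,X_n,x,y$ be independent with an arbitrary common law. Let $s$ be a fixed, finite, nonnegative symmetric score, and let $T$ be the sum of $s$ over all $\binom{n+2}{2}$ pairs. Put $Z=E[s(x,y)/T\mid X_1,\dots,X_n]$. Then for every integer $k\ge1$,*
$$E Z^k\le\binom{n+2k}{2k}^{-1},$$
*and the constant is the best possible. Consequently, when $N_b=N_c$ and $T$ is computed from $X_1^b,\dots,X_n^b,x_b,x_c$, the report*
$$\Big\{\delta\binom{n+2k}{2k}\Big\}^{1/k}\,\frac{s(x_b,x_c)}{T}$$
*is $\delta$-certified.*

The proof is in Appendix A.3. Taking $k=2$ shows that $n^2s/(22T)$ is $0.05$-certified. Taking $k=8$ shows that $n^2s/(261T)$ is $10^{-6}$-certified.

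## 5. Example

Suppose that each source has a profile of categorical markers, observed without error. The common-source likelihood ratio for a match is the reciprocal of the profile frequency, and it can be exponentially large in the number of markers. The expert assumes independent markers, with $d$ categories in total, and uses independent uniform Dirichlet priors.

If the markers are in fact independent, Appendix B.3 shows that
$$E\int h^2\,d\nu\le C(d/n_0)^2 \tag{3}$$
for an absolute constant $C$, whatever the true frequencies. So (H) holds when $\tau=o(n_0^2/d^2)$. If the markers are dependent, the Bayes Factor may be badly wrong, but the screened version remains certified.

For a numerical comparison, take $n=1000$ and let $s$ indicate a match. Suppose that the casework samples match and that no other pair among the 1002 profiles does. The table shows approximate certified values.

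| Method | $\delta=0.05$ | $\delta=10^{-6}$ |
|---|---|---|
| Binomial bound from 500 disjoint pairs | 167 | 36 |
| Rank among all pairs, with Markov's inequality | 25,000 | 0.5 |
| Theorem 6 | 45,000 | 3,800 |
| Upper limit for any certified report | 190,000 | 5,900 |

The last row comes from Lemma 2 in Appendix C, with $(1-q)^n=2\delta$. For any given source, the mean report on casework from that source is below this limit for at least half of all databases.

The same limit at $\delta=0.05$ is about 44 for the 14 background windows in the glass example of Ommen and Saunders (2019). It is about 706 for 60 windows, which would include those used to set the priors. Their two experts obtained same-source Bayes Factors of 779 and 186. The comparison does not show that either value is wrong. It shows that routinely reporting such values requires more than the 14 windows alone can supply.

## 6. Conclusions

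A single database can certify reports that agree with the true likelihood ratio exactly when that ratio is of smaller order than $(n/\log(1/\delta))^r$. Within this range, a sufficiently accurate Bayes Factor can be certified at no first-order cost. For the common-source problem with $\delta\to0$, the boundary is described by $\alpha+\gamma=1$.

The guarantee assumes that the database is an independent sample from the relevant population. It averages over casework, and it concerns support for $M_1$ only. In particular, a report set to zero by the screen is not evidence for $M_2$. Reducing the remainder in (2), so that one procedure has both the efficiency of Theorem 5 and the constants of Theorem 6, remains open.

## Appendix A. Finite-Sample Proofs

### A.1 Theorem 1

We condition on failure and reveal the sample one point at a time. This device goes back to Marton (1986), and Eldan (2018) uses a related one for nonlinear large deviations.

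Let $Z$ and $B$ be the left and right sides of (2), and let $\mathcal E=\{Z>B\}$. Suppose, for a contradiction, that $P^n(\mathcal E)=e^{-K}$ with $K<L$.

Let $Q=P^n(\cdot\mid\mathcal E)$. This law is exchangeable, because $\mathcal E$ is symmetric in the sample. **Within this proof, $E$ denotes expectation under $Q$.** Put
$$\kappa=n\sigma+\tau,\qquad \omega=\kappa L/n^2 .$$

**Step 1: the cost of conditioning.** Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Let $\rho_i$ be the $P$-density of the conditional law of $X_i$ given $\mathcal F_{i-1}$ under $Q$. Then $\prod_i\rho_i(X_i)=e^K$ almost surely under $Q$. Define
$$H_i=\int(1-\sqrt{\rho_i})^2\,dP,\qquad H=\sum_iH_i .$$
Each $H_i$ is $\mathcal F_{i-1}$-measurable, and
$$E[\rho_i(X_i)^{-1/2}\mid\mathcal F_{i-1}]=\int\sqrt{\rho_i}\,dP=1-H_i/2\le e^{-H_i/2}.$$
Hence $\prod_{j\le i}\rho_j(X_j)^{-1/2}e^{H_j/2}$ is a supermartingale, and $Ee^{H/2}\le e^{K/2}\le e^{L/2}$.

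Jensen's inequality gives $EH\le L$. Also $Q(H>L+t)\le e^{-t/2}$, so $E(H-L)_+^2\le8$. Thus
$$EH\le L,\qquad EH^2\le(L+3)^2. \tag{4}$$

**Step 2: truncated degrees.** Put $d_i(x)=\sum_{j\le i}v(x,X_j)$ and $d_i'(x)=\sum_{j\le i}v(X_j,x)$. Define
$$g_i=\tfrac12\{\min(d_i,\kappa)+\min(d'_i,\kappa)\},\qquad M=\frac1n\,E\int g_n\,dP .$$

For fixed $x$ we have $\min(d_i,\kappa)\ge d_i\min(1,\kappa/d_n)$. By exchangeability, the conditional mean of $d_i$ given the unordered sample is $(i/n)d_n$. The same statements hold for $d'_i$. Therefore $E\int g_i\,dP\ge iM$, and
$$\binom n2M\le\sum_{i=1}^nE\int g_{i-1}\,dP .$$

Since $g_{i-1}$ is $\mathcal F_{i-1}$-measurable and at most $\kappa$,
$$\sum_iE\int g_{i-1}\rho_i\,dP=E\sum_ig_{i-1}(X_i)\le\binom n2E\hat v,$$
$$\sum_iE\int g_{i-1}(1-\sqrt{\rho_i})^2\,dP\le\kappa L .$$
Apply Minkowski's inequality to $1=\sqrt{\rho_i}+(1-\sqrt{\rho_i})$ in the $L^2$ space defined by $\sum_iE\int g_{i-1}(\cdot)\,dP$. As $\binom n2\ge n^2/4$, this gives
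$$\sqrt M\le\sqrt{E\hat v}+2\sqrt\omega . \tag{5}$$

**Step 3: the effect of screening.** Let $\rho=n^{-1}\sum_i\rho_i$, and define
$$J(x)=\int v(x,y)\rho(y)\,dP(y),\qquad J'(y)=\int v(x,y)\rho(x)\,dP(x).$$
Fix $x$, and put
$$\xi_j=1\{d_{j-1}(x)\le n\sigma\}\,v(x,X_j),\qquad \bar\xi_j=E[\xi_j\mid\mathcal F_{j-1}].$$
Then $\sum_j\xi_j\le\min(d_n(x),\kappa)$. If $x\in U$, all the indicators equal one, so $\sum_j\bar\xi_j=nJ(x)$. Moreover,
$$E\sum_j\bar\xi_j=E\sum_j\xi_j\le E\min(d_n(x),\kappa),$$
and
$$E\Big(\sum_j\bar\xi_j\Big)^2\le2E\sum_j\bar\xi_j\sum_{l\ge j}\bar\xi_l=2E\sum_j\bar\xi_j\sum_{l\ge j}\xi_l\le2\kappa\,E\sum_j\bar\xi_j .$$
Integrating over $x$, and repeating the argument for $J'$, gives
$$E\Big[\int_UJ\,dP+\int_{U'}J'\,dP\Big]\le2M,\qquad E\Big[\int_UJ^2\,dP+\int_{U'}J'^2\,dP\Big]\le\frac{4\kappa M}{n}. \tag{6}$$

**Step 4: removing the weight $\rho$.** Let $u=|1-\sqrt\rho|$. The function $t\mapsto(1-\sqrt t)^2$ is convex, so $\int u^2\,dP\le H/n$. We claim that for all $x,y$,
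$$1\le\frac{\rho(x)+\rho(y)}2+\frac{u(x)^2u(y)^2}{(1-\eta)^4}+\frac2{\eta^2}\{u(x)\rho(y)+u(y)\rho(x)\}. \tag{7}$$
By symmetry, suppose that $\rho(x)\le\rho(y)$. If $\rho(y)\le\eta^2$, the middle term is at least one. Otherwise
$$1-\frac{\rho(x)+\rho(y)}2\le1-\rho(x)\le2u(x)\le\frac{2u(x)\rho(y)}{\eta^2}.$$
This proves (7).

Multiply (7) by $v(x,y)$ and integrate over $U\times U'$, using $v\le\tau$ in the middle term:
$$Z\le\frac12\Big[\int_UJ\,dP+\int_{U'}J'\,dP\Big]+\frac{\tau H^2}{(1-\eta)^4n^2}+\frac2{\eta^2}\Big[\int_UuJ\,dP+\int_{U'}uJ'\,dP\Big].$$
By Cauchy–Schwarz, (4) and (6), the last bracket has expectation at most
$$(2L/n)^{1/2}(4\kappa M/n)^{1/2}=\sqrt{8\omega M}.$$
Therefore
$$EZ\le\big(\sqrt M+\sqrt{8\omega}/\eta^2\big)^2+\frac{\tau(L+3)^2}{(1-\eta)^4n^2}.$$
By (5) and $2+\sqrt8<5$, the first term is at most
$$\big(\sqrt{E\hat v}+5\sqrt\omega/\eta^2\big)^2\le\frac{E\hat v}{1-\eta}+\frac{25\,\omega}{\eta^5}.$$
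Hence $EZ\le EB$. But $Z>B$ almost surely under $Q$, and both are bounded. This is the required contradiction. ∎

### A.2 Theorem 2

The inequality $V\le\beta$ follows from the definitions. For certification, condition on the data used to form $\nu$. Then $v$ is a fixed function, independent of the reference sources.

In the common-source problem, $(x_b,x_c)$ has under $M_2$ the law of $(X^b,X'^c)$ for two independent database entries. So $E_2[v\,1\{\text{pass}\}\mid D]$ is the left side of (2). By Theorem 1 it is at most $B$ with probability at least $1-\delta$.

In the specific-source problem, let $\mu=\int vf_c$. Convexity and the inequality $1-e^{-\eta}\ge\eta(1-\eta)$ give
$$E\,e^{-\eta v(X^c_j)/\tau}\le e^{-\eta(1-\eta)\mu/\tau}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$n_1\eta\{(1-\eta)\mu-\hat v\}/\tau\le L .$$
This is the statement $\mu\le B$. ∎

### A.3 Theorem 6

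We use the skew set-pair inequality of Frankl (1982). Suppose that $A_1,\dots,A_m$ are sets of size $a$ and $B_1,\dots,B_m$ are sets of size $b$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_j\ne\emptyset$ whenever $i<j$, then $m\le\binom{a+b}a$.

Take $n+2k$ independent points. For a pair of indices $e$ and a disjoint set $S$ of $n$ indices, let $w(e,S)$ be $s(e)$ divided by the total score of all pairs within $S\cup e$. For a matching $\mathcal M$ of $k$ disjoint pairs, let $S_{\mathcal M}$ be the set of unmatched indices. For each matching,
$$EZ^k=E\prod_{e\in\mathcal M}w(e,S_{\mathcal M}).$$
There are $\binom{n+2k}{2k}(2k-1)!!$ matchings. It therefore suffices to show that, for any fixed points,
$$\sum_{\mathcal M}\prod_{e\in\mathcal M}w(e,S_{\mathcal M})\le(2k-1)!!. \tag{8}$$

Give each pair an independent exponential clock whose rate is its score. A clock of rate zero never rings. Say that $e$ *wins against* $S$ if its clock rings before every other clock within $S\cup e$. This event has probability $w(e,S)$. Call $\mathcal M$ *winning* if each of its pairs wins against $S_{\mathcal M}$.

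Given the first ringing time within $S_{\mathcal M}$, these $k$ events are independent, and their probabilities are nondecreasing in that time. By Chebyshev's association inequality, $\mathcal M$ is winning with probability at least $\prod_{e\in\mathcal M}w(e,S_{\mathcal M})$. So (8) follows if there are almost surely at most $(2k-1)!!$ winning matchings.

List the pairs that win against some $n$-set as $e_1,\dots,e_m$, in order of ringing. Let $e_i$ win against $S_i$, and let $B_i$ be the complement of $S_i\cup e_i$, which has size $2k-2$. For $i<j$, the pair $e_i$ rings before $e_j$, so it cannot lie within $S_j\cup e_j$. Hence it meets $B_j$. Frankl's inequality gives $m\le\binom{2k}2$.

Deleting one pair of a winning matching, together with its two points, leaves a winning matching of $k-1$ pairs on the remaining points. If $C_k$ is the largest possible number of winning matchings, it follows that $kC_k\le\binom{2k}2C_{k-1}$. Since $C_0=1$, we get $C_k\le(2k-1)!!$, which proves (8).

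Certification follows from Markov's inequality applied to $Z^k$. For sharpness, take the uniform law on $[0,1]$ and $s(x,y)=e^{t\min(x,y)}$. As $t\to\infty$, $Z\to(1-\max_iX_i)^2$, whose $k$th moment is $\binom{n+2k}{2k}^{-1}$. ∎

## Appendix B. Consistency Proofs

In B.1 and B.2, moment bounds are conditional on the data used to form $\nu$. Markov's inequality and (H) turn them into statements in probability. Write $\bar h=\int h\,d\nu$. Then (H) gives $\tau\bar h^{\,r}\to0$, and in particular $\bar h\to0$.

### B.1 Theorem 3

First, $E_1|m_1/f_1-1|\le\int\|f_{1,\theta}-f_1\|_1\,d\nu$, so $m_1/f_1\to1$. With $R=m_2/f_2$, we therefore have $1/\beta=(1+o_P(1))R/\lambda$. It suffices to prove
$$\big|\sqrt{R/\lambda}-\sqrt{1/\lambda}\big|=o_P(\lambda^{-1/2}+\tau^{-1/2}), \tag{9}$$
because (9) implies $\max(R/\lambda,1/\tau)/\max(1/\lambda,1/\tau)\to1$.

For $j=b,c$, let $g_j(\theta)=\{f_{j,\theta}(x_j)/f_j(x_j)\}^{1/2}-1$. Let $\|\cdot\|$ denote the norm of $L^2(\nu)$.

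If $r=1$, then $\sqrt R=\|1+g_c\|$, so $|\sqrt R-1|\le\|g_c\|$. Also
$$E_1\big[\|g_c\|^2/\lambda\big]\le E_2\|g_c\|^2\le\bar h=o_P(1/\tau).$$
This gives (9).

If $r=2$, then $\sqrt R=\|(1+g_b)(1+g_c)\|$, so
$$|\sqrt R-1|\le\|g_b\|+\|g_c\|+\|g_bg_c\| .$$
Each casework sample has the same marginal law under both models. Hence $E_1\|g_j\|^2\le\bar h$, and the first two terms are $o_P(1)$. For the third, independence under $M_2$ gives
$$E_1\big[\|g_bg_c\|^2/\lambda\big]\le E_2\|g_bg_c\|^2\le\int h^2\,d\nu=o_P(1/\tau).$$
This again gives (9). ∎

### B.2 The Screened Bayes Factor

**Lemma 1.** *Fix $\alpha\in(0,1]$. Suppose that (H) holds, $n_0=o(n)$, $\varepsilon\to0$ and $\tau=o(n^r)$. Then:*

1. *at the casework, $v/\min(\alpha\lambda,\tau)\to1$;*
2. *$\hat v\le\alpha+o_P(1)$;*
3. *if $r=2$, the casework passes with probability tending to one.*

*Proof.* Theorem 3 with cap $\tau/\alpha$ gives $\min(\alpha\beta,\tau)/\min(\alpha\lambda,\tau)\to1$. This is part 1 for $r=1$. For $r=2$ we also have $\sqrt{m_j/f_j}=\|1+g_j\|\to1$ for $j=b,c$. Thus $m_1/(m_bm_c)=(1+o_P(1))\lambda$, and part 1 follows.

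Fix $\zeta\in(0,1)$. Call a sample of type $j\in\{b,c\}$ *typical* if $f_j\le(1+\zeta)m_j$ at that sample. On the atypical set,
$$(\sqrt{f_j}-\sqrt{m_j})^2\ge\{1-(1+\zeta)^{-1/2}\}^2f_j .$$
By convexity, $H^2(m_j,f_j)\le\bar h$. So the atypical set has $f_j$-probability at most $C_\zeta\bar h$.

If $r=1$, then $v\le\alpha m_1/m_c$ gives
$$\int vf_c\le\alpha(1+\zeta)+C_\zeta\tau\bar h .$$
The variance of $\hat v$ is at most $(\tau/n_1)\int vf_c$, which tends to zero. As $\zeta$ is arbitrary, part 2 follows.

If $r=2$, then $v\le\alpha m_1/(m_bm_c)$, and $m_b,m_c$ are the marginals of $m_1$. Hence, for every $x$ and every $y$ respectively,
$$\int_{y\text{ typical}}v(x,y)f_c(y)\,dy\le\alpha(1+\zeta),\qquad \int_{x\text{ typical}}v(x,y)f_b(x)\,dx\le\alpha(1+\zeta). \tag{10}$$

Let $v^\circ$ equal $v$ when both samples are typical, and zero otherwise. By (10), both conditional means of $v^\circ$ are at most $\alpha(1+\zeta)$. Consider the average of $v^\circ$ over ordered pairs of reference sources. Two terms sharing exactly one source have covariance at most $4$, and two terms sharing both have covariance at most $2\tau$. So this average has mean at most $\alpha(1+\zeta)$ and variance $O(1/n_1+\tau/n_1^2)=o(1)$.

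For the remainder, use (10) when exactly one sample is atypical, and $v\le\tau$ when both are:
$$E_2(v-v^\circ)\le4C_\zeta\bar h+\tau C_\zeta^2\bar h^2\to0 .$$
This proves part 2.

Finally, $x_b$ is independent of the reference sources and has density $f_b$. By (10) and Markov's inequality, its average against them exceeds $\sigma$ with probability at most $C_\zeta\bar h+2/\sigma\to0$. The same holds for $x_c$, which proves part 3. ∎

**Proof of the last part of Theorem 4 and of Theorem 5(1).** Let $\gamma=\lim\tau\varepsilon^r$. In Theorem 4 we have $\alpha=1$, $\gamma=0$ and $L\ge\log2$. In Theorem 5 we have $r=2$ and $L\to\infty$. In both cases $\tau/n^r=\tau\varepsilon^r/L^r\to0$, so Lemma 1 applies.

If $r=2$, then
$$\omega=(1+o(1))\big(\sqrt\varepsilon+\tau\varepsilon^2/L\big)\to0 .$$
Hence $\eta\to0$, and the last term of (2) is eventually $25\omega^{1/6}$, which tends to zero. Also $\tau(L+3)^2/n_1^2\to\gamma$. If $r=1$, both $\eta$ and $\tau L/(\eta n_1)$ tend to zero.

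In all cases $B\le\alpha+\gamma+o_P(1)$, and $\alpha+\gamma\le1$. Thus $\max(1,B)\to1$, and Lemma 1 gives $V/\min(\alpha\lambda,\tau)\to1$. The final assertion of Theorem 4 follows from this and Theorem 3. ∎

### B.3 Equation (3)

Consider one marker, with true frequencies $p_j^0$ and counts $K_j$ among the $n_0$ sources. A posterior draw is $p_j=\Gamma_j/\sum_l\Gamma_l$, where the $\Gamma_j$ are conditionally independent gamma variables with shapes $1+K_j$. Normalizing a vector at most doubles its distance from a unit vector. Hence
$$H^2(p,p^0)\le\frac4{n_0}\sum_j\Big(\sqrt{\Gamma_j}-\sqrt{n_0p_j^0}\Big)^2 .$$

We use $(\sqrt x-\sqrt y)^4\le\min\{(x-y)^2,(x-y)^4/y^2\}$. With the gamma and binomial central moments, this gives
$$E\big(\sqrt{\Gamma_j}-\sqrt{1+K_j}\big)^4\le9,\qquad E\Big(\sqrt{K_j}-\sqrt{n_0p_j^0}\Big)^4\le4 .$$
Also $\sqrt{1+K_j}-\sqrt{K_j}\le1$. So each summand has $L^2$ norm bounded by an absolute constant.

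Squared Hellinger distance is subadditive over independent markers, so Minkowski's inequality gives (3). For error-free profiles, $\|f_{1,\theta}-f_1\|_1=\|f_{c,\theta}-f_c\|_1\le2\sqrt{h(\theta)}$. Thus both parts of (H) hold when $\tau d^2/n_0^2\to0$. ∎

## Appendix C. Proofs of the Limits

**Lemma 2.** *Let $V$ be $\delta$-certified. Fix a population $G$, a source $A$ and $q\in(0,1)$. Let $V_A(D)$ be the mean of $V$ given $D$ when all the casework is drawn from $A$. If the database is drawn from $G$, then with probability at least $1-\delta(1-q)^{-n}$,*
$$(1-q)^rE_2[V\mid D]+q^rV_A(D)\le1. \tag{11}$$

*Proof.* Let $G'=(1-q)G+qG_A$, where $G_A$ is the point mass at $A$. For each $D$, the mean of $V$ under $M_2$ with population $G'$ is at least the left side of (11). So (11) fails with probability at most $\delta$ when the database is drawn from $G'$. The law of $D$ under $G'$ is at least $(1-q)^n$ times its law under $G$, and the claim follows. ∎

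### C.1 The Equivalence in Theorem 4

Suppose that $\varepsilon^r\lambda\to0$. Choose deterministic caps $\tau\ge1$ with $\tau\varepsilon^r\to0$ and $\lambda/\tau\to0$. Take $n_0=0$, and let $\nu$ be the point mass at the truth. The screened Bayes Factor with $\alpha=1$ is certified by Theorem 2, and Appendix B.2 gives $V/\lambda\to1$.

Conversely, suppose that certified reports satisfy $V/\lambda\to1$. Then
$$E_2[V\mid D]\ge E_1[\min(V/\lambda,1)\mid D]\to1. \tag{12}$$
Choose $q$ so that $(1-q)^n=\sqrt\delta$. Then $q/\varepsilon\to1/2$.

Let $A$ be the source of the casework under $M_1$. It is independent of $D$, and it is nonrandom when $r=1$. Let $\mathcal C$ be the event that (11) holds for this $A$. By Lemma 2,
$$P_1(\mathcal C\mid A)\ge1-\sqrt\delta\ge1-2^{-1/2}.$$

By (11) and (12), $q^rV_A(D)1_{\mathcal C}\to0$. Markov's inequality given $(D,A)$ then shows that $q^rV1_{\mathcal C}\to0$, and hence $q^r\lambda1_{\mathcal C}\to0$.

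Given $A$, the ratio $\lambda$ depends only on the casework and $\mathcal C$ depends only on $D$, so they are conditionally independent. For every $t>0$, therefore,
$$(1-2^{-1/2})\,P_1(q^r\lambda>t)\le P_1(q^r\lambda>t,\ \mathcal C)\to0 .$$
This proves that $\varepsilon^r\lambda\to0$. ∎

### C.2 Theorem 5(2)

Since $\alpha+\gamma>1$, we can choose $w\in(0,1)$ so small that
$$(1-w)\alpha+(1-w)^2\gamma>1. \tag{13}$$
Let each source have a type in $\{0,1,\dots,n^3\}$, observed without error. Give type $0$ probability $1-w$ and each other type probability $w/n^3$.

For a match of type $0$, $\lambda=1/(1-w)$. For any other match, $\lambda=n^3/w$. For large $n$, the target $\min(\alpha\lambda,\tau)$ therefore equals $\alpha/(1-w)$ in the first case and $\tau$ in the second.

Suppose that certified reports reach this target. Write $V(D,j)$ for the report when both casework samples have type $j$. Conditioning on type $0$ gives
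$$E_2[V\mid D]\ge(1-w)^2V(D,0)\ge(1-w)\alpha-o_P(1).$$
Averaging over the other types shows that some deterministic sequence $j_n\ne0$ satisfies $V(D,j_n)\ge(1-o_P(1))\tau$.

Apply Lemma 2 to a source of type $j_n$, with $q=(1-w)\varepsilon$. Since $L\to\infty$ and $\varepsilon\to0$,
$$\delta(1-q)^{-n}=\exp\{-(w+o(1))L\}\to0 .$$
So (11) holds with probability tending to one. Passing to the limit gives $(1-w)\alpha+(1-w)^2\gamma\le1$, which contradicts (13). ∎
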